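\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\bX{\mathbf{X}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bV{\mathbf{V}}
\def\bS{\mathbf{S}}
\def\cD{\mathcal{D}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\eop{\hfill$\square$\bigskip}

\begin{document}

\title{Duality in constrained discounted impulse control\\ with a setup cost: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
We give a short proof of Piunovskiy's duality theorem for deterministic impulse control with discounted costs and functional constraints. As in the original theorem, the associated Markov decision process is semicontinuous, the costs are non-negative and bounded, the main impulse cost is bounded away from zero, and the Slater condition holds. Then a Bellman function and a Lagrange multiplier solve the dual program, and there is no duality gap. The proof uses only compactness of the space of impulse sequences and separation of convex sets in finite dimension. We also give a short solution of the accompanying inventory problem with sufficiently large storage.

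\section{Introduction}\label{sec1}

Impulse control problems with functional constraints are often studied by linear programming. Strategies are replaced by measures satisfying a linear characteristic equation, and the objectives become integrals. For systems driven by a flow, this approach was justified in \cite{pz21}. Duality was established in \cite{p22} without constraints, and in \cite{pz25,p26} for constrained discounted problems.

Our subject is the main duality result of \cite{p26}, Theorem 3 of that paper. It concerns a semicontinuous model with bounded non-negative costs, in which every impulse costs at least $\delta>0$ and the Slater condition holds. It states that the dual of the linear program in finite measures is solved by a Bellman function and a multiplier, with no duality gap. All four of its assertions are proved below as Theorem \ref{main}, with no additional assumption.

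The idea is to forget feedback. The dynamics is deterministic, so one can minimize over sequences of waiting times and impulses, which form a compact space. One minimizing sequence gives an explicit atomic solution of the characteristic equation. Its cost matches the lower bound supplied by the Bellman function.

The argument is related to earlier work as follows.
\begin{itemize}
\item The proof in \cite{p26} first shows that the control problem is equivalent to a program in $\sigma$-finite measures. This rests on the results of \cite{dhp} on $\sigma$-finiteness of occupation measures and on the stationary strategies obtained by disintegration. The proof also uses the existence theorem for optimal stationary strategies \cite[Cor.~9.17.2]{bs}, which involves measurable selection, and it embeds the $\sigma$-finite measures in a quotient vector space. The companion work \cite{pz25} likewise relies on \cite{bs,dhp}. None of these steps occurs below, as a citation or as a lemma.
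\item The closest method is that of Gaitsgory, Parkinson and Shvartsman \cite[Sections 2 and 4]{gps}. They use compactness of control sequences and the same matching of bounds, for an unconstrained problem with compact state space, continuous cost and a constant discount factor less than one. Here the one-step factor may equal one, solutions of the characteristic equation may be infinite, and the programs are posed on a subset which trajectories can leave.
\item We replace uniform discounting by inequality (\ref{key}). In \cite[Lemma 6]{p26} this estimate is applied to occupation measures of strategies. Applied to arbitrary solutions of the characteristic equation, it shows that all the admissible measures are finite from the outset. The subset is handled by cutting a trajectory at its first exit.
\item The multiplier comes from the classical separation argument \cite[Ch.~8]{lue}. For the inventory model we use the standard lower-bound method of impulse control; see, e.g., \cite{dy}.
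\end{itemize}
In short, the theorem follows from three elementary lemmas and two chains of inequalities. The equivalence theorem \cite[Theorem 1]{p26} holds without the bounds on the costs. We do not use it, and we do not reprove it in that generality.

Sections \ref{sec2} and \ref{sec3} describe the model and its Bellman function. The programs are introduced in Sections \ref{sec4} and \ref{sec5}, and the latter contains the main theorem. Section \ref{sec6} treats the inventory problem. Proofs are collected in the Appendix. Corollary \ref{cor} and Section \ref{sec6} are consequences of the main theorem and play no part in its proof.

Throughout, $\RR_+=[0,\infty)$, $\delta_x$ is a Dirac measure, $\II$ is an indicator, $e^{-\infty}=0$ and $0\cdot\infty=0$. We write $\langle u,\mu\rangle=\int u\,d\mu$ and abbreviate `lower semicontinuous' to l.s.c.

\section{Preliminary model description}\label{sec2}

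The model is that of \cite{p26}. The state space $\bX$, with metric $\rho$, and the space of impulses $\bA$ are non-empty Borel subsets of Polish spaces. Between impulses the state follows a measurable flow $\phi:\bX\times\RR_+\to\bX$. An impulse $a$ moves the state $x$ at once to $l(x,a)\in\bX$, where $l$ is measurable.

There are $J+1\ge1$ objectives, discounted at rate $\alpha>0$. The $j$-th one is given by a measurable gradual cost rate $C^G_j:\bX\to\RR_+$ and a measurable impulse cost $C^I_j:\bX\times\bA\to\RR_+$. A decision is a pair
$$b=(\theta,a)\in\bB:=[0,\infty]\times\bA,$$
meaning that the impulse $a$ is applied after $\theta$ time units. Its costs in the state $x$ are
$$\bar C_j(x,b):=\int_0^\theta e^{-\alpha t}C^G_j(\phi(x,t))\,dt+e^{-\alpha\theta}C^I_j(\phi(x,\theta),a),\qquad j=0,\ldots,J.$$
If $\theta=\infty$, no impulse is applied and the last term is absent. Simultaneous impulses ($\theta=0$) are allowed.

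\section{Reformulation as an MDP and auxiliary results}\label{sec3}

Add an isolated point $\Delta$ to $\bX$, and put $\bX_\Delta:=\bX\cup\{\Delta\}$ and $\bar C_j(\Delta,\cdot):=0$. For $b=(\theta,a)$ let
$$\beta(b):=e^{-\alpha\theta},\qquad
F(x,b):=\begin{cases} l(\phi(x,\theta),a),& \text{if } x\in\bX,\ \theta<\infty;\\ \Delta&\text{otherwise.}\end{cases}$$
The Markov decision process (MDP) has states $\bX_\Delta$, actions $\bB$, costs $\bar C_j$ and transition law
$$Q(dy|x,b):=\beta(b)\delta_{F(x,b)}(dy)+(1-\beta(b))\delta_\Delta(dy).$$
A strategy $\pi$ is a sequence of stochastic kernels on $\bB$ given the past states and actions and the current state. Together with an initial state $x$, it determines the law $\PP^\pi_x$ of the process $X_0,B_1,X_1,B_2,\ldots$ and the objectives
$$\cV_j(x,\pi):=\EE^\pi_x\sum_{i=1}^\infty\bar C_j(X_{i-1},B_i).$$
For given $x_0\in\bX$ and $d=(d_1,\ldots,d_J)\in\RR_+^J$, the control problem is
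\begin{equation}\label{control}
\text{Minimize } \cV_0(x_0,\pi)\quad\text{subject to}\quad \cV_j(x_0,\pi)\le d_j,\quad j=1,\ldots,J.
\end{equation}

\begin{condition}\label{c1} (Semicontinuity.)
The space $\bB$ is compact, with the usual topology on $[0,\infty]$. The functions $\bar C_j$ are l.s.c., and $\int u(y)Q(dy|x,b)$ is continuous in $(x,b)$ for every bounded continuous $u$ on $\bX_\Delta$.
\end{condition}

\begin{condition}\label{c2}
All the functions $C^G_j$ and $C^I_j$ are bounded, and $C^I_0\ge\delta$ for a constant $\delta>0$.
\end{condition}

In the terminology of \cite{p26}, these say that the MDP is positive semicontinuous and satisfies Condition 5. Under Condition \ref{c2} the functions $\bar C_j$ are bounded, and
\begin{equation}\label{key}
\delta\,Q(\bX|x,b)\le\bar C_0(x,b),\qquad (x,b)\in\bX_\Delta\times\bB,
\end{equation}
because $Q(\bX|x,b)=e^{-\alpha\theta}$ for $x\in\bX$. Thus survival has to be paid for.

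For $g\in\RR^J_+$ put $\bar C_g:=\bar C_0+\sum_{j=1}^Jg_j\bar C_j$, and define the {\sl Bellman function}
\begin{equation}\label{bellman}
W^*_g(x):=\inf_\pi\EE^\pi_x\sum_{i=1}^\infty\bar C_g(X_{i-1},B_i),\qquad x\in\bX_\Delta.
\end{equation}
With $\mathbf 1=(1,\ldots,1)\in\RR_+^J$, let $\bV:=\{x: W^*_{\mathbf 1}(x)>0\}\subset\bX$ and $\bV^c:=\bX_\Delta\setminus\bV$.

\begin{definition}
A {\sl schedule} is a sequence $s=(b_1,b_2,\ldots)\in\bS:=\bB^\infty$. For an initial state $x$, its trajectory and weights are
$$y_0:=x,\quad y_i:=F(y_{i-1},b_i);\qquad p_0:=1,\quad p_i:=p_{i-1}\beta(b_i).$$
Its costs are $U_j(x,s):=\sum_{i=0}^\infty p_i\bar C_j(y_i,b_{i+1})$ and $U_g:=U_0+\sum_{j=1}^Jg_jU_j$.
\end{definition}

Under Condition \ref{c1}, $\bS$ is compact and metrizable, being a countable product of such spaces.

\begin{lemma}\label{l1}
Let Conditions \ref{c1} and \ref{c2} hold, and let $g\in\RR^J_+$.
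\begin{itemize}
\item[(a)] The functions $U_j$ are l.s.c.\ on $\bX\times\bS$, and $W^*_g(x)=\min_{s\in\bS}U_g(x,s)$. The function $W^*_g$ is bounded, non-negative and l.s.c., and
\begin{equation}\label{sub}
W^*_g(x)\le\bar C_g(x,b)+\int_{\bX}W^*_g(y)Q(dy|x,b),\qquad (x,b)\in\bX_\Delta\times\bB.
\end{equation}
\item[(b)] For $x\in\bX\setminus\bV$, all the costs $\bar C_j(x,(\theta,a))$ vanish if and only if $\theta=\infty$. In particular, $W^*_g=0$ on $\bV^c$.
\end{itemize}
\end{lemma}

Hence $\bV$ is open, and problem (\ref{control}) is trivial if $x_0\notin\bV$. As in \cite{p26}, we assume from now on that $x_0\in\bV$.

\section{First pair of convex programs}\label{sec4}

\begin{definition}
The set $\cD$ consists of the measures $\mu$ on $\bV\times\bB$ which have a $\sigma$-finite marginal on $\bV$, satisfy $\langle\bar C_j,\mu\rangle<\infty$ for $j=0,\ldots,J$, and solve the characteristic equation
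\begin{equation}\label{char}
\mu(\Gamma\times\bB)=\delta_{x_0}(\Gamma)+\int_{\bV\times\bB}Q(\Gamma|x,b)\,\mu(dx\times db)\quad\text{for all Borel }\Gamma\subset\bV.
\end{equation}
\end{definition}

\begin{lemma}\label{l2}
Let Conditions \ref{c1} and \ref{c2} hold.
\begin{itemize}
\item[(a)] Every solution of (\ref{char}) with $\langle\bar C_0,\mu\rangle<\infty$ is finite, and $\cD$ is the convex set of all finite solutions of (\ref{char}).
\item[(b)] For every schedule $s$ with $U_0(x_0,s)<\infty$ there is $\mu^s\in\cD$ such that $\langle\bar C_j,\mu^s\rangle\le U_j(x_0,s)$ for $j=0,\ldots,J$.
\end{itemize}
\end{lemma}

The first Lagrangian and its dual functional are
$$L_1(\mu,g):=\langle\bar C_g,\mu\rangle-g\cdot d,\qquad h(g):=\inf_{\mu\in\cD}L_1(\mu,g).$$
The primal program minimizes $\sup_gL_1(\mu,g)$ over $\cD$, and the dual program maximizes $h$ over $\RR^J_+$. The primal value is
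\begin{equation}\label{primal}
v:=\inf_{\mu\in\cD}\sup_{g\in\RR^J_+}L_1(\mu,g)
=\inf\bigl\{\langle\bar C_0,\mu\rangle:\ \mu\in\cD,\ \langle\bar C_j,\mu\rangle\le d_j,\ j=1,\ldots,J\bigr\}.
\end{equation}

\begin{condition}\label{c3} (Slater condition.)
Some $\mu\in\cD$ satisfies $\langle\bar C_j,\mu\rangle<d_j$ for $j=1,\ldots,J$.
\end{condition}

\begin{lemma}\label{l3}
Under Conditions \ref{c1}--\ref{c3}, there is $g^*\in\RR^J_+$ with $h(g^*)=\max_gh(g)=v<\infty$.
\end{lemma}

\section{Second pair of convex programs}\label{sec5}

Now the characteristic equation also receives a multiplier. Let $\cD^f$ be the set of all finite measures on $\bV\times\bB$, and let $\cW$ be the space of bounded measurable functions on $\bV$. For $W\in\cW$ write $QW(x,b):=\int_\bV W(y)Q(dy|x,b)$. The second Lagrangian is
\begin{align}
L_2(\mu,W,g)&:=L_1(\mu,g)+\bigl[W(x_0)+\langle QW-W,\mu\rangle\bigr]\label{form1}\\
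&\phantom{:}=W(x_0)-g\cdot d+\langle\bar C_g+QW-W,\mu\rangle.\label{form2}
\end{align}
The primal and dual programs are
\begin{align}
\text{Minimize over }\mu\in\cD^f&:\quad\sup_{(W,g)\in\cW\times\RR^J_+}L_2(\mu,W,g);\label{P2}\\
\text{Maximize over }(W,g)\in\cW\times\RR^J_+&:\quad\inf_{\mu\in\cD^f}L_2(\mu,W,g).\label{D2}
\end{align}
For fixed $g$ we also consider the linear program
\begin{equation}\label{LP}
\text{Maximize } W(x_0)\text{ over }W\in\cW\quad\text{subject to}\quad\bar C_g+QW-W\ge0\ \text{ on }\bV\times\bB.
\end{equation}

\begin{theorem}\label{main}
Let Conditions \ref{c1}--\ref{c3} hold.
\begin{itemize}
\item[(a)] For each $g\in\RR^J_+$, the function $W^*_g$ is bounded, non-negative and l.s.c. It vanishes on $\bV^c$, and its restriction to $\bV$ solves (\ref{LP}). If $f^*:\bV^c\to\bB$ is measurable and $\bar C_j(x,f^*(x))\equiv0$ for all $j$, then the infimum in (\ref{bellman}) may be restricted to strategies which follow $f^*$ on $\bV^c$.
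\item[(b)] For each $g\in\RR^J_+$,
\begin{equation}\label{hW}
h(g)=W^*_g(x_0)-g\cdot d=\max_{W\in\cW}\inf_{\mu\in\cD^f}L_2(\mu,W,g).
\end{equation}
The function $h$ is concave and attains its maximum on $\RR^J_+$.
\item[(c)] For every maximizer $g^*$ of $h$, the pair $(W^*_{g^*},g^*)$ solves (\ref{D2}).
\item[(d)] Programs (\ref{P2}) and (\ref{D2}) have the same value, namely $v$.
\end{itemize}
Assertion (a) and formula (\ref{hW}) do not require Condition \ref{c3}.
\end{theorem}

Theorem 3 of \cite{p26} also assumes that (\ref{control}) has a feasible strategy with finite value. This is not needed above. If it is assumed, the gap is zero even without the Slater condition. The starting point is that, by (\ref{hW}),
\begin{equation}\label{weak}
h(g)\le\cV_0(x_0,\pi)+\sum_{j=1}^Jg_j\bigl(\cV_j(x_0,\pi)-d_j\bigr)\le\cV_0(x_0,\pi)
\end{equation}
for every $g\in\RR^J_+$ and every feasible $\pi$.

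\begin{corollary}\label{cor}
Let Conditions \ref{c1} and \ref{c2} hold, and let problem (\ref{control}) have a feasible strategy with finite value. Then (\ref{control}), (\ref{primal}), (\ref{P2}) and (\ref{D2}) all have the value $\sup_gh(g)$, and the first three have optimal solutions. One optimal strategy draws, at time zero, one of at most $J+2$ schedules.
\end{corollary}

Sharper structural results, with mixtures of $J+1$ deterministic stationary strategies, are obtained by other methods in \cite{pz23,pz25}.

\section{Inventory model}\label{sec6}

In the example of \cite{p26}, a stock with capacity $L$ is depleted at rate $D>0$. An order costs $K>0$, and each unit of lost demand costs one. The holding cost has rate $H>0$ per unit, and its discounted total must not exceed $d>0$. Thus $J=1$, $x_0=0$, $\bX=\bA=[0,L]$, and
$$\phi(x,t)=\max\{x-Dt,0\},\qquad l(x,a)=\min\{x+a,L\},$$
$$C^G_0(x)=D\,\II\{x=0\},\qquad C^I_0=K,\qquad C^G_1(x)=Hx,\qquad C^I_1=0.$$
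Here $\bar C_0(x,b)=\frac D\alpha(e^{-\alpha x/D}-e^{-\alpha\theta})^++Ke^{-\alpha\theta}$ is continuous, as are $\bar C_1$ and $Q$. So Conditions \ref{c1} and \ref{c2} hold. Since $\bar C_0>0$ on $\bX\times\bB$, Lemma \ref{l1}(b) gives $\bV=\bX$.

For an order size $a>0$ write $z=\alpha a/D$, and put
$$\gamma(a):=\frac{\alpha^2K}{HD(e^z-1-z)},\qquad
\kappa(a):=\frac{\alpha K(e^z-1)}{e^z-1-z},\qquad
\eta(a):=\frac{HD}{\alpha^2}\Bigl(\frac z{1-e^{-z}}-1\Bigr).$$
The function $\gamma$ is positive and strictly decreasing. Since $z/(e^z-1)$ strictly decreases from $1$ to $0$, the function $\kappa$ strictly decreases from $\infty$ to $\alpha K$. Since $e^z>1+z$, we have $\eta'>0$, and $\eta$ increases from $0$ to $\infty$. Hence, if $\alpha K<D$, the equations
$$\kappa(a_c)=D,\qquad\eta(a^*)=d$$
have unique positive solutions. The critical values of \cite{p26} are $g_c:=\gamma(a_c)$ and $d_c:=\eta(a_c)$.

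\begin{theorem}\label{inv}
Let $\alpha K<D$ and $L>\bar a:=\max\{a_c,a^*\}$. Put $\bar z:=\alpha\bar a/D$ and $g:=\gamma(\bar a)$, and define $\tau\ge0$ by
$$e^{\alpha\tau}=e^{-\bar z}+(1-e^{-\bar z})\,\eta(\bar a)/d.$$
Then the stationary strategy $f(x)=(x/D+\tau,\bar a)$ solves problem (\ref{control}), with
$$\cV_1(0,f)=d,\qquad\cV_0(0,f)=\kappa(\bar a)/\alpha-gd,$$
and $g$ is the unique maximizer of $h$.
\end{theorem}

This contains both cases of \cite[Theorem 5]{p26}. If $d\le d_c$, then $\bar a=a_c$, $g=g_c$, and the value is $D/\alpha-g_cd$. The store is left empty for $\tau$ time units before each order. If $d>d_c$, then $\bar a=a^*$, $g<g_c$, $\tau=0$, and the value is $\frac{gHD}{\alpha^2}(e^{\bar z}-1)-gd$.

\section{Conclusion}

In a semicontinuous model with bounded non-negative costs and a positive setup cost, duality can be proved without the general theory of total-cost MDPs. The setup cost makes the admissible measures finite. Deterministic dynamics allows a single optimal schedule to replace a measurable optimal feedback. The constraints then require only a separation argument in $\RR^{J+1}$.

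\section*{Appendix}

\underline{Proof of Lemma \ref{l1}.} (a) First, $F$ is continuous on $\bX\times\RR_+\times\bA$. Indeed, fix a point $\xi$ of this set, and put $u(y):=\min\{1,\rho(y,F(\xi))\}$ and $u(\Delta):=0$. The function $\int u\,dQ=\beta\cdot u(F)$ is continuous and vanishes at $\xi$, while $\beta$ is continuous and positive there. Hence $F(\xi')\to F(\xi)$ as $\xi'\to\xi$.

Let $U^n_j$ be the sum of the first $n$ terms of $U_j$, and let $s':=(b_2,b_3,\ldots)$. Then $U^0_j=0$ and
$$U^{n+1}_j(x,s)=\bar C_j(x,b_1)+\beta(b_1)\,U^n_j(F(x,b_1),s').$$
If $U^n_j$ is l.s.c.\ on $\bX\times\bS$, then the last term is l.s.c.\ on the open set $\{\theta_1<\infty\}$. It is also l.s.c.\ where $\theta_1=\infty$, since it vanishes there and is non-negative everywhere. By induction all $U^n_j$ are l.s.c., and so are $U_j=\sup_nU^n_j$ and $U_g$.

As $\bS$ is compact, the minimum $w(x):=\min_sU_g(x,s)$ exists, and $w(\Delta)=0$. To see that $w$ is l.s.c., let $x_n\to x$ and take minimizers $s_n$. Pass to a subsequence which realizes $\liminf w(x_n)$ and along which $s_n\to s$. Then $w(x)\le U_g(x,s)\le\liminf w(x_n)$. Taking $\theta_1=\infty$ shows that $0\le w\le M:=\sup\bar C_g$. Placing $b$ in front of a minimizing schedule for $F(x,b)$ gives
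$$w(x)\le\bar C_g(x,b)+\beta(b)w(F(x,b)),$$
which is (\ref{sub}) for $w$.

It remains to show that $w=W^*_g$. A schedule is a strategy, under which $X_i=y_i$ with probability $p_i$ and $X_i=\Delta$ otherwise. Hence $W^*_g\le w$. Conversely, let $\pi$ have finite total $\bar C_g$-cost. Apply (\ref{sub}) for $w$ at the first $n$ steps, and then use (\ref{key}):
$$w(x)-\EE^\pi_x\sum_{i=1}^n\bar C_g(X_{i-1},B_i)\le\EE^\pi_xw(X_n)\le M\,\PP^\pi_x(X_n\in\bX)\le\frac M\delta\,\EE^\pi_x\bar C_0(X_{n-1},B_n).$$
The right-hand side is a term of a convergent series, so it tends to zero. Thus $w\le W^*_g$.

(b) By (\ref{key}), a costless action at $x\in\bX$ has $\theta=\infty$. If $x\notin\bV$, then by (a) some schedule has $U_{\mathbf 1}(x,s)=0$, so its first action is costless. The costs of $(\infty,a)$ do not depend on $a$, so all these actions are costless. They lead to $\Delta$, whence $W^*_g(x)=0$.
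\eop

\noindent\underline{Proof of Lemma \ref{l2}.} (a) Take $\Gamma=\bV$ in (\ref{char}) and use (\ref{key}):
$$\mu(\bV\times\bB)\le1+\delta^{-1}\langle\bar C_0,\mu\rangle.$$
In particular, all members of $\cD$ are finite. Conversely, finite solutions belong to $\cD$ because the costs are bounded. Convexity holds because (\ref{char}) is affine.

(b) Start the schedule at $x_0$. Let $N\in\{1,2,\ldots,\infty\}$ be the first index with $y_N\notin\bV$, where $N=\infty$ if there is none. Put
$$\mu^s:=\sum_{0\le i<N}p_i\,\delta_{(y_i,b_{i+1})}.$$
For $\Gamma\subset\bV$, the right-hand side of (\ref{char}) equals
$$\II\{y_0\in\Gamma\}+\sum_{0\le i<N}p_{i+1}\II\{y_{i+1}\in\Gamma\}=\mu^s(\Gamma\times\bB),$$
since $y_N\notin\Gamma$ when $N<\infty$. The integral $\langle\bar C_j,\mu^s\rangle$ is the sum of the first $N$ terms of $U_j(x_0,s)$, so it is at most $U_j(x_0,s)$. By (a), $\mu^s\in\cD$.
\eop

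\noindent\underline{Proof of Lemma \ref{l3}.} Condition \ref{c3} gives $0\le v<\infty$, and clearly $h\le v$. The set
$$R:=\{r\in\RR^{J+1}:\ \text{for some }\mu\in\cD,\ r_j>\langle\bar C_j,\mu\rangle\text{ for all }j=0,\ldots,J\}$$
is non-empty, open and convex, and $(v,d)\notin R$ by (\ref{primal}). By the separation theorem, some $\lambda\in\RR^{J+1}$ satisfies $\lambda\cdot r>\lambda\cdot(v,d)$ for all $r\in R$. The coordinates of $r$ can be increased freely, so $\lambda\ge0$. By Condition \ref{c3}, $(t,d)\in R$ for large $t$, so $\lambda_0>0$. Normalize $\lambda=(1,g^*)$. Letting $r_j\downarrow\langle\bar C_j,\mu\rangle$ gives $L_1(\mu,g^*)\ge v$ for every $\mu\in\cD$. Thus $h(g^*)=v$.
\eop

\noindent\underline{Proof of Theorem \ref{main}.} The two forms of $L_2$ give the following facts.
\begin{itemize}
\item[(i)] $\cD\subset\cD^f$ by Lemma \ref{l2}(a), and $L_2=L_1$ on $\cD$, since the bracket in (\ref{form1}) vanishes by (\ref{char}).
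\item[(ii)] If $W$ is feasible in (\ref{LP}), then $\inf_{\mu\in\cD^f}L_2(\mu,W,g)=W(x_0)-g\cdot d$ by (\ref{form2}), the infimum being attained at $\mu=0$.
\end{itemize}

(a), (b) By Lemma \ref{l1}, $W^*_g$ is bounded, non-negative and l.s.c., and it vanishes on $\bV^c$. So (\ref{sub}) says that it is feasible in (\ref{LP}). Let $s$ minimize $U_g(x_0,\cdot)$. For every $W\in\cW$, by (i), Lemma \ref{l2}(b) and (ii),
\begin{equation}\label{chain}
\inf_{\mu\in\cD^f}L_2(\mu,W,g)\le h(g)\le L_1(\mu^s,g)\le W^*_g(x_0)-g\cdot d=\inf_{\mu\in\cD^f}L_2(\mu,W^*_g,g).
\end{equation}
For $W=W^*_g$ the two ends coincide, and (\ref{hW}) follows. For any $W$ feasible in (\ref{LP}), fact (ii) and (\ref{chain}) give $W(x_0)\le W^*_g(x_0)$. Hence $W^*_g$ solves (\ref{LP}).

Switching a strategy to $f^*$ on $\bV^c$ changes nothing before the first visit to $\bV^c$. By Lemma \ref{l1}(b), it removes all costs from that visit on. This proves the last claim in (a). Condition \ref{c3} has not been used so far. The function $h$ is concave as an infimum of affine functions, and it attains its maximum $v$ by Lemma \ref{l3}.

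(c), (d) Let $g^*$ maximize $h$. By (i), Lemma \ref{l3} and the equality case of (\ref{chain}),
$$\sup_{W,g}\inf_{\mu\in\cD^f}L_2\le\inf_{\mu\in\cD^f}\sup_{W,g}L_2\le\inf_{\mu\in\cD}\sup_gL_1=v=h(g^*)=\inf_{\mu\in\cD^f}L_2(\mu,W^*_{g^*},g^*).$$
The last term does not exceed the first, so all the terms are equal.
\eop

\noindent\underline{Proof of Corollary \ref{cor}.} Put $h^*:=\sup_gh(g)\ge0$. By (\ref{weak}), $h^*$ is at most the value of (\ref{control}), and hence is finite. Let $Y\subset\RR^{J+1}_+$ consist of the vectors $r$ such that
\begin{equation}\label{mix}
\sum_{k=1}^{J+2}q_kU_j(x_0,s^k)\le r_j,\qquad j=0,\ldots,J,
\end{equation}
for some probability vector $q$ and some schedules $s^k$. The left-hand sides are l.s.c.\ functions of $(q,s^1,\ldots,s^{J+2})$, which ranges over a compact space. Hence $Y$ is closed. It is convex by Carath\'eodory's theorem: a convex combination of points of $\RR^{J+1}$ is a convex combination of at most $J+2$ of them. A schedule with $U_0(x_0,s)<\infty$ has $\sum_ip_i<\infty$ by (\ref{key}), so its cost vector is finite and belongs to $Y$.

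Suppose $(h^*,d)\notin Y$. Strict separation gives $\lambda$ with $\lambda\cdot(h^*,d)<\inf_{r\in Y}\lambda\cdot r$, and $\lambda\ge0$ as before. Since $Y\subset\RR_+^{J+1}$, the inequality survives a small increase of $\lambda_0$. So we may take $\lambda=(1,g)$. Lemma \ref{l1}(a) and (\ref{hW}) then give
$$h^*+g\cdot d<\min_sU_g(x_0,s)=h(g)+g\cdot d,$$
a contradiction. Therefore (\ref{mix}) holds with $r=(h^*,d)$. Discard the terms with $q_k=0$.

Draw $s^k$ with probability $q_k$ and follow it. As a strategy, this uses at step $i$ the conditional law of $b_i$ given $b_1,\ldots,b_{i-1}$ under $\sum_kq_k\delta_{s^k}$, and a fixed action after prefixes of probability zero. Its costs are the left-hand sides of (\ref{mix}), so it is feasible and optimal, with value $h^*$. Likewise, $\mu^*:=\sum_kq_k\mu^{s^k}$ is feasible in (\ref{primal}) with cost at most $h^*$. By (\ref{hW}) and fact (i),
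$$h^*=\sup_{W,g}\inf_{\mu\in\cD^f}L_2\le\inf_{\mu\in\cD^f}\sup_{W,g}L_2\le v\le\langle\bar C_0,\mu^*\rangle=\sup_{W,g}L_2(\mu^*,W,g)\le h^*.$$
Thus all the values agree, and $\mu^*$ solves both primal programs.
\eop

\noindent\underline{Proof of Theorem \ref{inv}.} Write $\bar\kappa:=\kappa(\bar a)$. The choice of $\bar a$ gives $\bar\kappa\le D$, $\tau\ge0$ and $(D-\bar\kappa)\tau=0$.

The strategy $f_a(x):=(x/D+\tau,a)$, $0<a\le L$, places orders at the times $\tau+k(\tau+a/D)$, $k\ge0$. One batch has holding cost $\int_0^{a/D}e^{-\alpha t}H(a-Dt)\,dt=(1-e^{-z})\eta(a)$. Summing geometric series gives
\begin{equation}\label{cycle}
\cV_0(0,f_a)=\frac{K+\frac D\alpha(e^{\alpha\tau}-1)}{e^{\alpha\tau}-e^{-z}},\qquad
\cV_1(0,f_a)=\eta(a)\,\frac{1-e^{-z}}{e^{\alpha\tau}-e^{-z}}.
\end{equation}
In particular, $\cV_1(0,f)=d$.

Consider the function
$$W(x):=\frac{gHD}{\alpha^2}\Bigl(\frac{\alpha x}D-1+e^{\alpha(\bar a-x)/D}\Bigr).$$
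It decreases on $[0,\bar a]$ and increases afterwards, and $W(0)=K+W(\bar a)=\bar\kappa/\alpha$. Hence $W(x)\le K+W(y)$ whenever $x\le y$. Also, $\alpha W(x)+DW'(x)=gHx$. Thus $e^{-\alpha t}W(\phi(x,t))$ has derivative $-e^{-\alpha t}gH\phi(x,t)$ while the stock is positive, and $-e^{-\alpha t}\bar\kappa$ afterwards. Integrating over $[0,\theta]$, we obtain
$$(\bar C_g+QW-W)(x,b)=(D-\bar\kappa)\int_0^\theta e^{-\alpha t}\II\{\phi(x,t)=0\}\,dt+e^{-\alpha\theta}\bigl[K+W(F(x,b))-W(\phi(x,\theta))\bigr],$$
where the last term is absent if $\theta=\infty$. Both terms are non-negative, so $W(0)\le W^*_g(0)$ by Theorem \ref{main}(a). Both vanish for $b=f(x)$. Summing along the trajectory of $f$, with weights $p_i\to0$, gives $\cV_0(0,f)+g\cV_1(0,f)=W(0)$. Therefore
$$\cV_0(0,f)=\bar\kappa/\alpha-gd\le W^*_g(0)-gd=h(g).$$
By (\ref{weak}), $f$ is optimal and $g$ maximizes $h$.

If $g'$ is any maximizer, then $W^*_{g'}(0)=h(g')+g'd=\cV_0(0,f)+g'\cV_1(0,f)$. So the interior point $\bar a$ minimizes $\cV_0(0,f_a)+g'\cV_1(0,f_a)$, and the derivative in $a$ vanishes there. In (\ref{cycle}), $\eta'>0$ and the factor multiplying $\eta$ is positive and non-decreasing. Hence $\frac{d}{da}\cV_1(0,f_a)>0$, and this determines $g'$ uniquely.
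\eop

\end{document}
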